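# Social learning with private values and more states than actions

Claude

*Autonomous unpublished manuscript*

**Summary.** Goeree, Palfrey and Rogers (2006) proved that the choices of agents with diverse private values reveal the state, under a rank condition that requires at least as many actions as states. They conjectured that without it the state is still learned from almost every prior. We give a rank condition that does not involve the number of states. With $S$ signals, suppose that payoff differences distinguish the states and have affine rank at least $S/2+1$. Then, for almost every signal matrix and any i.i.d. full-support private values with analytic choice probabilities (such as logit or probit), the state is learned from almost every prior. With two signals, three actions are thus generically enough for any number of states. Two actions are not: with two signals and Lipschitz choice probabilities, learning fails with positive probability from every interior prior unless the payoff difference is monotone in the signal probability. The conjecture is therefore false in general.

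**Keywords and Phrases:** Social learning, Information aggregation, Cascade set.

**JEL Classification Numbers:** C72, D82, D83.

## 1 Introduction

Agents choose one after another from a finite menu. Each sees the earlier choices and a bounded private signal about an unknown state. Her payoff is the sum of a common value, which depends on the state, and a private value, which does not. We ask whether the choices reveal the state when states far outnumber actions.

Without private values, information is lost in a cascade (Banerjee, 1992; Bikhchandani et al., 1992). Goeree, Palfrey and Rogers (2006, Theorem 2), henceforth GPR, showed that private values with full support lead to complete learning if the common-value payoff matrix is *admissible*. With $A$ actions and $K$ states, admissibility says that the payoff differences have affine rank $\rho=K-1$, which forces $A\ge K$.

Without admissibility there may be a lower-dimensional *cascade set* of interior beliefs at which choices convey nothing. No learning occurs from a prior in this set. GPR conjectured that learning is nonetheless complete from almost every prior. Their argument in support of this (their Section 7.2) concerns reaching the cascade set in finite time. It leaves open whether beliefs can converge to the set without ever reaching it.

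We obtain two main results. The first replaces $\rho=K-1$ by
$$2\rho\ge S+2,$$
where $S$ is the number of signals. Under this condition, for almost every signal matrix and every i.i.d. full-support distribution of private values, beliefs almost surely do not converge to the cascade set from outside it. If payoff differences distinguish the states and choice probabilities are analytic, learning is then complete from almost every prior. For generic payoffs with $K\ge A$, the condition reads $A\ge S/2+2$, however large $K$ is.

The second result shows that the condition is sharp for two signals. When $\rho=1$ and choice probabilities are Lipschitz, learning is complete from every interior prior if the payoff differences are monotone in the signal probability, and from none otherwise. The example with which GPR illustrate their conjecture is of the second kind. For $S\ge3$ we do not know whether our condition is the best possible.

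The reason for the positive result is as follows. Near the cascade set beliefs move in small steps. Their log-odds are then determined, up to third-order terms, by a martingale and its quadratic variation. When the cascade set has high enough codimension, converging to it would require both the remaining displacement of this martingale and its remaining quadratic variation to be known in advance. A martingale with a known amount of variation left cannot have a known endpoint. To exclude degenerate positions of the cascade set we use a transcendence theorem of Ax (1971).

Most earlier positive results work by showing that no belief other than the desired ones is stationary. This is the approach of Smith and Sørensen (2000) for unbounded signals, of GPR, and of Arieli and Mueller-Frank (2021) and Kartik et al. (2024) for many states and common preferences. Wang (2021) likewise eliminates confounding beliefs by means of public payoff shocks. In our setting interior stationary beliefs can exist robustly, and the task is to show that they are missed.

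The closest result of that kind known to us is due to Chen (2026). It is a three-state example with common preferences in which learning occurs from generic priors outside a cascade region. In that model, however, bounded signals imply herding from every interior prior. Our negative result builds on the insight of Smith and Sørensen (2000) that the martingale property can make a confounding belief locally stable. We show that such a belief can be approached from every interior prior.

Section 2 sets out the model and Section 3 describes the cascade set. Section 4 contains the convergence theorem, and Section 5 treats the dynamics when it fails. Section 6 gives two extensions and Section 7 concludes. The longer proofs are in the Appendix.

## 2 The model

Agents $t=1,2,\dots$ choose in turn an action $a^t\in\{1,\dots,A\}$, where $A\ge2$. The state $k\in\{1,\dots,K\}$ is drawn from a common prior. Priors are always *interior*, that is, positive on every state. Agent $t$ observes the history $h^t=(a^1,\dots,a^{t-1})$, a signal, and her own private values, and she maximizes expected payoff. This is GPR's model, restricted to identically distributed private values and to signals in general position.

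### 2.1 Signals

There are $S$ signals, with $2\le S\le K$ as in GPR. Given state $k$, signals are independent across agents and equal $s$ with probability $q_{sk}$. Let $Q=(q_{sk})$.

**Assumption 1.** *The entries of $Q$ are positive, and any $S$ columns of $Q$ are linearly independent.*

Put $d=S-1$ and $y_k=(q_{1k},\dots,q_{dk})\in\mathbb R^d$. By Assumption 1, any $S$ of the points $y_k$ affinely span $\mathbb R^d$. For $S=2$ this only says that they are distinct. "Almost every $Q$" refers to Lebesgue measure on $(y_1,\dots,y_K)$. Almost every $Q$ satisfies Assumption 1.

### 2.2 Payoffs

Action $a$ in state $k$ gives agent $t$ the payoff $v_a^t+\Pi_{ak}$.

**Assumption 2.** *The entries of $\Pi$ lie in $(0,1)$. The vectors $v^t$ are i.i.d., are independent of the state and the signals, and have a density whose support contains $[0,1]^A$.*

Both assumptions are maintained throughout. Only the payoff differences
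$$x_k=(\Pi_{ak}-\Pi_{Ak})_{a<A}\in\mathbb R^{A-1}$$
matter for choice.

**Definition 1.** *The payoff rank $\rho$ is the dimension of the affine hull of $x_1,\dots,x_K$. States $j$ and $k$ are payoff-equivalent if $x_j=x_k$.*

GPR's admissibility is the case $\rho=K-1$. For almost every $\Pi$ we have $\rho=\min(A,K)-1$, and no two states are payoff-equivalent.

## 3 Beliefs and choices: the cascade set

Let $P^t$ be the public belief, that is, the distribution of the state given $h^t$. The prior is $P^1$. Probabilities and expectations are taken ex ante, so $P^t$ is a bounded martingale and has an almost sure limit $P^\infty$. Learning is *complete* if $P^\infty$ is almost surely the point mass on the true state.

A bar denotes the mean under a belief $P$, as in $\bar y=\sum_kP_ky_k$. After signal $s$, the private belief is $p_k(s|P)=q_{sk}P_k/\bar q_s$ and the vector of expected common values is $u^s=\Pi\,p(s|P)$. An agent with expected common values $u$ chooses $a$ with probability
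$$C_a(u)=\Pr(v_a+u_a>v_{a'}+u_{a'}\text{ for all }a'\ne a).$$
The vector $C(u)$ is unchanged when a constant is added to all coordinates of $u$. The next lemma records standard properties of random utility models.

**Lemma 1.** *On $(0,1)^A$, the map $C$ is continuous and positive, and $(C(u)-C(u'))\cdot(u-u')>0$ unless $u-u'$ is a constant vector.*

*Proof.* Ties have probability zero, which gives continuity. All actions tie at $v=\mathbf 1-u$, an interior point of the cube, so each action is chosen by an open set of types in the cube.

Suppose type $v$ chooses $a$ at $u$ and $a'$ at $u'$. Adding her two optimality conditions gives $(u-u')_a\ge(u-u')_{a'}$. For $v$ near $\mathbf 1-(u+u')/2$, the action $a$ maximizes $u-u'$ and $a'$ minimizes it, so the inequality is strict if $u-u'$ is not constant. Now integrate over $v$. $\square$

Let $\gamma\in(0,\frac12]$ be the least value of any $C_a$ on the convex hull of the columns of $\Pi$. At belief $P$, action $a$ has probability $T_{ka}=\sum_sq_{sk}C_a(u^s)$ in state $k$, and probability $T_a=\sum_kP_kT_{ka}$ overall. Both are at least $\gamma$. Define $\xi(P,a)\in\mathbb R^d$ by
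$$\xi_s(P,a)=\frac{C_a(u^s)-C_a(u^S)}{T_a},\qquad s=1,\dots,d .$$
Bayes' rule gives the belief $\Phi_a(P)$ after action $a$:
$$\Phi_a(P)_k=P_k\frac{T_{ka}}{T_a}=P_k\big(1+(y_k-\bar y)\cdot\xi(P,a)\big),\qquad \sum_aT_a\,\xi(P,a)=0.\tag{3.1}$$
The factor multiplying $P_k$ lies in $[\gamma,1/\gamma]$. We write $\xi^t=\xi(P^t,a^t)$ and $\mu_t=\max_a|\xi(P^t,a)|$. The $\xi^t$ are bounded martingale differences.

**Definition 2.** *A belief $P$ is a cascade belief if*
$$g(P)=\sum_kP_k(x_k-\bar x)(y_k-\bar y)^{\top}=0 .$$
*The cascade set $\mathcal Z$ is the set of interior cascade beliefs.*

**Lemma 2.** *For any belief $P$, the following are equivalent: (i) $g(P)=0$; (ii) $\xi(P,a)=0$ for all $a$; (iii) $\Phi_a(P)=P$ for all $a$.*

*Proof.* Condition (i) says that
$$\sum_kP_k(x_k-\bar x)\,q_{sk}=0\quad\text{for }s=1,\dots,S.\tag{3.2}$$
Equivalently, $u^s-\bar u$ is a constant vector for every $s$, where $\bar u=\Pi P$. So (i) implies (ii), and (ii) implies (iii) by (3.1). Since $\sum_s\bar q_su^s=\bar u$,
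$$\sum_s\bar q_s\,(C(u^s)-C(\bar u))\cdot(u^s-\bar u)=\sum_{a,k}P_k(T_{ka}-T_a)\Pi_{ak}.$$
Under (iii) the right side vanishes, and Lemma 1 gives (i). $\square$

## 4 Convergence

We first identify the possible limits. That the limit is a cascade belief is the usual martingale argument (Smith and Sørensen, 2000). The additional point is that a limit with $S$ or more states in its support must be interior.

**Lemma 3.** *Almost surely, either $P^\infty\in\mathcal Z$, or $P^\infty$ is supported on fewer than $S$ states, which include the true state and are payoff-equivalent to it.*

*Proof.* The conditional variances of the increments of $P^t$ have an almost surely finite sum. Each action has conditional probability at least $\gamma$, so
$$\sum_t\max_a|\Phi_a(P^t)-P^t|^2<\infty.\tag{4.1}$$
By continuity and Lemma 2, $P^\infty$ is a cascade belief and $\mu_t\to0$. The support $\Omega$ of $P^\infty$ almost surely contains the true state, because $P^\infty$ is the posterior given the infinite history.

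If $|\Omega|<S$, the columns of $Q$ indexed by $\Omega$ are linearly independent. Then (3.2) gives $x_k=\bar x$ on $\Omega$.

Suppose $|\Omega|\ge S$. By (3.1) and (4.1), $\sum_t\max_a((y_j-y_k)\cdot\xi(P^t,a))^2<\infty$ for $j,k\in\Omega$. These differences span $\mathbb R^d$, so $\sum_t\mu_t^2<\infty$. On this event, for every state $k$, the martingale $\sum_t(y_k-\bar y^t)\cdot\xi^t$ has summable conditional variances and converges almost surely. By (3.1), its increments differ from those of $\log P_k^t$ by $O(\mu_t^2)$. Hence every $\log P^t_k$ has a finite limit, and $P^\infty$ is interior. $\square$

It remains to decide whether $P^\infty$ can lie in $\mathcal Z$. Let $\mathcal B$ be the space of polynomials
$$\beta(y)=\zeta\cdot y-\tfrac12\,y^\top\Sigma\,y,\qquad \zeta\in\mathbb R^d,\quad\Sigma\text{ symmetric}.$$
We identify $\beta$ with $(\zeta,\Sigma)$. The dimension of $\mathcal B$ is $n=d(d+3)/2$. For interior $P$, let $P[\beta]$ be the belief proportional to $P_ke^{\beta(y_k)}$. By (3.1), a small update has this form up to third-order terms.

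**Definition 3.** *The pair $(\Pi,Q)$ is regular if there is no interior $P$ and nonconstant real-analytic path $\tau\mapsto\beta_\tau\in\mathcal B$, defined on an open interval, such that $P[\beta_\tau]\in\mathcal Z$ for all $\tau$.*

Regularity involves neither the prior nor the private values. To use it, put $m=K-1$ and pass to log-odds $\theta(P)=(\log(P_k/P_K))_{k<K}\in\mathbb R^m$. Then
$$\theta(P[\beta])=\theta(P)+B\beta,\qquad (B\beta)_k=\beta(y_k)-\beta(y_K).$$

**Definition 4.** *A predictor is a Lipschitz map $\Psi:\mathbb R^m\to\mathcal B$ with $\Psi(\theta+B\beta)=\Psi(\theta)-\beta$ for all $\theta$ and $\beta$.*

Thus $\Psi(\theta)$ is the unique $\beta$ that carries $\theta$ to the zero set of $\Psi$.

**Lemma 4.** *If $(\Pi,Q)$ is regular, then $\theta(\mathcal Z)$ is covered by the zero sets of countably many predictors.*

*Proof.* See Appendix.

**Lemma 5.** *Let $\Psi$ be a predictor. From any prior, there is probability zero that $P^\infty\in\mathcal Z$ and $\Psi(\theta(P^\infty))=0$ while $P^t\notin\mathcal Z$ for all $t$.*

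*Proof.* See Appendix.

These two lemmas deal with gradual approach to $\mathcal Z$, and need nothing beyond Assumption 2 on private values. To exclude an exact landing on $\mathcal Z$ we use either of two further conditions. Write $\operatorname{osc}(u)=\max_au_a-\min_au_a$.

**Definition 5.** *Private values are analytic if $C$ is real-analytic on $(0,1)^A$. They are dispersed if $|\log C_a(u)-\log C_a(u')|\le\operatorname{osc}(u-u')$ for all $a$ and all $u,u'\in(0,1)^A$.*

Normal private values are analytic. So are those of the logit model $C_a(u)\propto e^{\lambda u_a}$ for every $\lambda>0$, and the latter are dispersed when $\lambda\le1$.

**Lemma 6.** *(a) If private values are analytic and $\mathcal Z$ is Lebesgue null, then for almost every prior no finite history leads to $\mathcal Z$. (b) If private values are dispersed, no finite history leads to $\mathcal Z$ from a prior outside $\mathcal Z$.*

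*Proof.* See Appendix.

**Theorem 1.** *Let $(\Pi,Q)$ be regular, and suppose that $S=2$ or that no two states are payoff-equivalent. Then $\mathcal Z$ is Lebesgue null, and:*

*(a) From every prior, almost surely, either $P^t\in\mathcal Z$ at some finite date or beliefs converge to the true state.*

*(b) If private values are analytic, learning is complete from almost every prior.*

*(c) If private values are dispersed, learning is complete if and only if the prior is not in $\mathcal Z$.*

*If $S>2$ and some states are payoff-equivalent, the same statements hold with "the true state" replaced by "the set of states payoff-equivalent to the true state."*

*Proof.* Regularity implies that $\mathcal Z$ has empty interior. Being defined by polynomial equations, it is null. By Lemmas 4 and 5, almost surely $P^\infty\in\mathcal Z$ only if $P^t\in\mathcal Z$ for some $t$. Lemma 3 now gives (a). Parts (b) and (c) follow from Lemma 6 and the fact that beliefs in $\mathcal Z$ never move. $\square$

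The last step is to find when regularity holds. Generically $\mathcal Z$ has codimension $\rho d$, and the inequality $\rho d\ge n$ is the same as $2\rho\ge S+2$. A typical family $\{P[\beta]:\beta\in\mathcal B\}$ should then meet $\mathcal Z$ only in isolated points. Regularity demands this kind of behavior of *every* such family, and that is where Ax's theorem enters.

**Lemma 7.** *If $2\rho\ge S+2$, then $(\Pi,Q)$ is regular for almost every $Q$.*

*Proof.* See Appendix.

This gives our main result.

**Theorem 2.** *Let the number of states be arbitrary, and let $\Pi$ satisfy $2\rho\ge S+2$. Suppose that $S=2$ or that no two states are payoff-equivalent. Then for all $Q$ outside a null set that depends only on $\Pi$ and $S$, conclusions (a)–(c) of Theorem 1 hold. In particular, learning is complete from almost every prior if private values are analytic or dispersed.*

*Proof.* Combine Lemma 7 and Theorem 1. $\square$

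With dispersed private values, the conclusion is that the state is learned exactly when the first agent's choice is informative. GPR (Section 7.2) also conjectured that, when some states are payoff-equivalent, beliefs generically concentrate on the class of the true state. Lemma 7 and the last sentence of Theorem 1 confirm this when $2\rho\ge S+2$, for almost every $Q$ and analytic or dispersed private values.

## 5 Dynamics with two signals

For $S=2$, Theorem 2 covers $\rho\ge2$. If $\rho=0$, every belief is a cascade belief and nothing is learned. This leaves $\rho=1$, which includes every nontrivial problem with two actions.

Label the states so that $y_1<\dots<y_K$, and write $x_k=x_1+z_ke$ with $e\ne0$ and $z_k$ real. Call choice probabilities *Lipschitz* if $|C(u)-C(u')|\le c\operatorname{osc}(u-u')$ on the convex hull of the columns of $\Pi$, for some constant $c$. This holds if private values are analytic or dispersed, or if all differences $v_a-v_{a'}$ have bounded densities.

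**Theorem 3.** *Let $S=2$ and $\rho=1$.*

*(a) If $z_1,\dots,z_K$ is weakly monotone, learning is complete from every prior.*

*(b) If it is not, and choice probabilities are Lipschitz, then from every prior and in every state, beliefs converge with positive probability to a point of $\mathcal Z$.*

*Proof.* We have $g(P)=G(P)e$, where
$$G(P)=\operatorname{Cov}_P(z,y)=\sum_{j<k}P_jP_k(z_k-z_j)(y_k-y_j).$$
In case (a) the terms have a common sign, and at an interior belief they are not all zero. So $\mathcal Z$ is empty and Lemma 3 applies. Part (b) is proved in the Appendix. $\square$

The idea for (b) is that, near a state where $z$ turns, a single action cannot change the sign of $G$. There $|G|$ is a nonnegative supermartingale. It can be brought close to zero while the belief stays away from the boundary, and little further information is then likely to arrive.

In the example of GPR's Section 7.2, the payoff differences are $(1,-1,\frac12)$ and $y=(\frac6{18},\frac8{18},\frac{13}{18})$. The first sequence is not monotone. Take normal or logit private values, with utility rescaled to fit Assumption 2. By Theorem 3, learning is then incomplete from every interior prior, although the cascade set is only a curve. The same is true for all nearby $\Pi$ and $Q$. Hence the conjecture fails even for generic payoffs and signals.

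## 6 Extensions

### 6.1 Two signals: admissibility on triples

Theorem 2 does not identify its exceptional signal matrices. With two signals, an explicit condition on payoffs removes them. It asks for admissibility only on each set of three states.

**Proposition 1.** *Let $S=2$ and $K\ge3$, and suppose no three of the points $x_k$ lie on a line. Then $(\Pi,Q)$ is regular, and Theorem 1 applies, for every $Q$ satisfying Assumption 1.*

*Proof.* See Appendix.

For example, let
$$\Pi=\frac1{10}\begin{pmatrix}6&4&4&6\\4&8&2&6\\5&5&5&5\end{pmatrix},\qquad y=\Big(\frac15,\frac25,\frac35,\frac45\Big).$$
The uniform belief is a cascade belief, and the derivative of $g$ there has rank two. So $\mathcal Z$ contains a curve, which survives small changes in $\Pi$ and $Q$. Even so, under logit choice with $\lambda\le1$ the state is learned from every prior outside $\mathcal Z$.

### 6.2 Learning from every prior

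When states are not too numerous, the cascade set disappears and no further condition on private values is needed.

**Proposition 2.** *Suppose $K\le\rho(S-1)$ and no two states are payoff-equivalent. Then, for almost every $Q$, learning is complete from every prior.*

*Proof.* By Step 1 of the proof of Lemma 7, $\mathcal Z$ is empty for almost every $Q$. Apply Lemma 3. $\square$

For generic payoffs and signals, this extends GPR's conclusion from $K\le A$ to $K\le\max\{A,(A-1)(S-1)\}$.

## 7 Conclusion

Generic learning does not need an action for every state. When $2\rho\ge S+2$, for almost every signal matrix, the cascade set attracts no beliefs that do not land on it. With two signals the condition is sharp, and generically it separates three actions from two.

Two questions remain open. For $S\ge3$ we have not found the least rank that gives generic learning for all $K$. In particular, we do not know whether $\rho=2$ always suffices. Nor do we know whether an exact landing on the cascade set can be excluded, for almost every prior, when private values are neither analytic nor dispersed.

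## A Appendix

*Proof of Lemma 4.* We use standard facts about semialgebraic sets (Bochnak et al., 1998, Chapter 2). Such a set is a finite union of semialgebraic analytic manifolds. A semialgebraic subset of one of these manifolds has smaller dimension if it has empty interior there.

Assume $\mathcal Z\neq\emptyset$. Then $B$ is injective, since a line in its kernel would contradict regularity. Let $B^-$ be a linear left inverse of $B$, and put $\pi=I-BB^-$. The kernel of $\pi$ is $B\mathcal B$.

We show, by induction on dimension, that $\theta(\mathcal M)$ has the required cover for every semialgebraic $\mathcal M\subseteq\mathcal Z$. The empty set is trivial. We may take $\mathcal M$ to be an analytic manifold. Let $\mathcal M'$ be the set of points at which the restriction of $\pi\circ\theta$ to $\mathcal M$ is not an immersion. The derivative of $\theta$ is rational in $P$, so $\mathcal M'$ is semialgebraic.

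Suppose $\mathcal M'$ has an interior point in $\mathcal M$. Then $\pi\circ\theta$ has constant rank, less than $\dim\mathcal M$, on some nonempty open subset of $\mathcal M$. The analytic constant rank theorem gives a nonconstant analytic path $P(\tau)$ in $\mathcal M$ along which $\pi\theta$ is constant. Thus $P(\tau)=P(0)[\beta_\tau]$ with $\beta_\tau=B^-(\theta(P(\tau))-\theta(P(0)))$, contradicting regularity. So $\mathcal M'$ has smaller dimension and is covered by induction.

Each point of $\mathcal M\setminus\mathcal M'$ has a neighborhood in $\mathcal M$ on which $\pi\circ\theta$ has a Lipschitz inverse. On that neighborhood $B^-\theta=\psi(\pi\theta)$ for a Lipschitz map $\psi$. Extend $\psi$, coordinate by coordinate, to a Lipschitz map on $\mathbb R^m$. Then $\Psi(\theta)=\psi(\pi\theta)-B^-\theta$ is a predictor that vanishes on the image of the neighborhood. Countably many such neighborhoods cover $\mathcal M\setminus\mathcal M'$. $\square$

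*Proof of Lemma 5.* We bound the conditional probability of convergence away from one and then apply a zero–one law. This scheme is familiar from Pemantle (1990). For related results on martingales with controlled variance, see Gurel-Gurevich et al. (2014).

*Step 1: the predicted quantities.* Taking logarithms in (3.1) and expanding gives
$$\theta(P^{t+1})-\theta(P^t)=B\beta^t+O(|\xi^t|^3),\qquad \beta^t=\big(\xi^t+(\bar y^t\cdot\xi^t)\xi^t,\ \xi^t\xi^{t\top}\big).$$
The error bound is uniform, because the factors in (3.1) lie in $[\gamma,1/\gamma]$. Write $\Psi(\theta(P^t))=(U_t,\Sigma_t)$ and $b_t=\operatorname{tr}\Sigma_t$. These are functions of $h^t$. By Definition 4, there is a constant $c_1$ such that
$$|U_t-U_{t+1}-\xi^t|\le c_1|\xi^t|^2,\qquad \big|b_t-b_{t+1}-|\xi^t|^2\big|\le c_1|\xi^t|^3.\tag{A.1}$$
Put $\delta=1/(2c_1)$. Whenever $\mu_t\le\delta$,
$$\tfrac12|\xi^t|^2\le b_t-b_{t+1}\le2|\xi^t|^2.\tag{A.2}$$

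Fix $t_0$. Let $\mathcal E$ be the event in the lemma, intersected with the event that $\mu_t\le\delta$ for all $t\ge t_0$. Since $\mu_t\to0$ almost surely, it suffices to show that $\Pr(\mathcal E)=0$.

On $\mathcal E$ we have $U_t\to0$, and $b_t$ decreases to zero from date $t_0$ on. Moreover $b_t>0$ for $t\ge t_0$. Otherwise (A.2) would make $\xi^i=0$ for all $i\ge t$, so that $P^t=P^\infty\in\mathcal Z$.

*Step 2: stopping.* Fix $t\ge t_0$ and a history $h^t$ with $b:=b_t>0$. Until the last paragraph of the proof, probabilities are conditional on this history. Let $\nu$ be the first date $i\ge t$ at which
$$b_i\le0,\quad\text{or}\quad\mu_i>\delta,\quad\text{or}\quad\mu_i^2>2b.$$
If either of the first two conditions holds at $\nu$, then $\mathcal E$ fails. If only the third holds, then with conditional probability at least $\gamma$ the next action has $|\xi^\nu|=\mu_\nu$. In that case (A.2) gives $b_{\nu+1}<b_\nu-b\le0$, and again $\mathcal E$ fails. So $\gamma\Pr(\nu<\infty)\le\Pr(\mathcal E^c)$, and the event $H=\mathcal E\cap\{\nu=\infty\}$ satisfies
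$$\Pr(H^c)\le(1+1/\gamma)\Pr(\mathcal E^c).\tag{A.3}$$

Let $M=\sum_{t\le i<\nu}\xi^i$ and $R=\sum_{t\le i<\nu}|\xi^i|^2$. For any $i<\nu$, the terms of $R$ before date $i$ sum to at most $2(b-b_i)\le2b$, and the term at $i$ is at most $2b$. Hence $R\le4b$. The martingale defining $M$ therefore converges, with $EM=0$ and $E|M|^2=ER$. Burkholder's inequality bounds $E|M|^4$ by a constant times $b^2$. On $H$, summing (A.1) and (A.2) gives
$$R\ge b/2,\qquad|M-U_t|\le4c_1b.\tag{A.4}$$

*Step 3: the endpoint cannot be predicted.* Suppose $\Pr(H^c)\le\frac12$, and put $X=M-U_t$. Then
$$\sigma^2:=E|X|^2=ER+|U_t|^2\ge b/4+|U_t|^2 .$$
Consequently $E|X|^4\le8(E|M|^4+|U_t|^4)\le c_2\sigma^4$, where $c_2$ depends only on $d$. If $b\le b^*:=1/(128c_1^2)$, then (A.4) gives $|X|^2\le b/8\le\sigma^2/2$ on $H$. By the Cauchy–Schwarz inequality,
$$\sigma^2/2\le E\big[|X|^2\mathbf 1_{H^c}\big]\le\sigma^2\sqrt{c_2\Pr(H^c)}.$$
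Thus $b\le b^*$ always implies $\Pr(H^c)\ge\min\{\frac12,\frac1{4c_2}\}$.

By (A.3), there is a constant $\varepsilon>0$ such that $\Pr(\mathcal E\mid h^t)\le1-\varepsilon$ whenever $t\ge t_0$ and $0<b_t\le b^*$. On $\mathcal E$ this applies for all large $t$. By Lévy's zero–one law, however, $\Pr(\mathcal E\mid h^t)\to1$ almost surely on $\mathcal E$. Hence $\Pr(\mathcal E)=0$. $\square$

*Proof of Lemma 6.* (a) In log-odds, $\Phi_a$ is the analytic map $\theta\mapsto\theta+L_a(\ell)$, where $\ell=(e^{\theta_k})_{k<K}$ and $L_a(\ell)=(\log(T_{ka}/T_{Ka}))_{k<K}$. The function $L_a$ is also analytic near $\ell=0$. As all $\theta_k\to-\infty$, the chain rule shows that the derivative of $\Phi_a$ tends to the identity.

The Jacobian determinant is therefore a nonzero analytic function, and $\Phi_a$ is a local diffeomorphism off a closed null set. It follows that preimages of null sets under $\Phi_a$ are null. Apply this repeatedly to $\mathcal Z$, and take the union over the countably many finite histories.

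(b) Each $\Phi_a$ fixes every point of $\mathcal Z$, so it suffices to show that $\Phi_a$ is injective on interior beliefs. Let $P\ne P'$, and put $w=\log P'-\log P$ and $D=\operatorname{osc}(w)>0$.

The beliefs proportional to $p_k(s|P)e^{\tau w_k}$, for $0\le\tau\le1$, join $p(s|P)$ to $p(s|P')$. Along this path, the derivative of the mean of $\Pi_{a'\cdot}-\Pi_{a''\cdot}$ is its covariance with $w$. In absolute value this is at most $\frac14\operatorname{osc}(\Pi_{a'\cdot}-\Pi_{a''\cdot})D<D/2$. Hence $\operatorname{osc}(u^s(P')-u^s(P))<D/2$ for every $s$.

Dispersion now gives $|\log T_{ka}(P')-\log T_{ka}(P)|<D/2$ for every $k$. The vector of these differences has oscillation less than $D$, so its sum with $w$ is not constant. Thus $\Phi_a(P')\ne\Phi_a(P)$. $\square$

*Proof of Lemma 7.* We use the following theorem of Ax (1971), in its form for power series in one variable.

> If $f_1,\dots,f_N$, with $N\ge1$, are complex power series without constant term that are linearly independent over $\mathbb Q$, then $\mathbb C(f_1,\dots,f_N,e^{f_1},\dots,e^{f_N})$ has transcendence degree at least $N+1$ over $\mathbb C$.

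*Step 1: for any $\Pi$ and almost every $Q$, the set $\mathcal Z$ is empty or is a manifold of dimension $m-\rho d$.* In particular, it is empty if $m<\rho d$.

Take coordinates on the affine hull of the $x_k$, so that $x_k\in\mathbb R^\rho$. For interior $P$, the covariance matrix $\operatorname{Var}_P(x)$ is invertible. The map $(y_k)\mapsto g(P)\in\mathbb R^{\rho\times d}$ is linear. It is onto, since the choice $y_k=Nx_k$ gives $\operatorname{Var}_P(x)N^\top$ for any matrix $N$. By the parametric transversality theorem, for almost every $(y_k)$ zero is a regular value of $P\mapsto g(P)$ on the interior of the simplex.

*Step 2: for almost every $Q$, and every subspace $W\subseteq\mathbb Q^m$ of dimension $r$, the space*
$$\mathcal B_W=\{\beta\in\mathcal B: w\cdot B\beta=0\text{ for all }w\in W\}$$
*has dimension $\max(n-r,0)$.*

There are countably many $W$, so fix one. We may assume $r\le n$, by passing to a subspace if necessary. Take a basis of $W$ in reduced echelon form, with pivots $k_1,\dots,k_r$. The $i$th equation defining $\mathcal B_W$ reads $\beta(y_{k_i})+\lambda_i(\beta)=0$, where the linear functional $\lambda_i$ involves none of $y_{k_1},\dots,y_{k_r}$.

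No nonzero element of $\mathcal B$ is a constant function. So the evaluations $\beta\mapsto\beta(y)$, for $y\in\mathbb R^d$, lie in no proper affine subspace of the dual of $\mathcal B$. Having fixed the other points, we can therefore choose $y_{k_1},\dots,y_{k_r}$ successively so that the $r$ equations are independent. Some $r\times r$ minor is thus a nonzero polynomial in $(y_k)$, and it is nonzero almost everywhere.

*Step 3.* Fix $Q$ as in Steps 1 and 2, and suppose that a path $\beta_\tau$ violates regularity. By shifting $\tau$ and changing $P$, assume $\beta_0=0$. Since $\mathcal Z\neq\emptyset$, we have $m\ge\rho d\ge n$.

Let $f(\tau)=B\beta_\tau$, and identify its components with their Taylor series at zero. Let $W=\{w\in\mathbb Q^m:w\cdot f\equiv0\}$ and $r=\dim W$. The nonconstant path $\beta_\tau$ lies in $\mathcal B_W$. So $r<n$, and the components of $f$ span a real vector space of dimension at most $n-r$. They generate a field of transcendence degree at most $n-r$.

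Up to constant factors, the functions $e^{f_k}$ are the odds of $P[\beta_\tau]\in\mathcal Z$. The vector they form stays in a semialgebraic set of dimension $m-\rho d$. Any $m-\rho d+1$ coordinates satisfy a nonzero polynomial relation on such a set. Hence the $e^{f_k}$ generate a field of transcendence degree at most $m-\rho d$.

Together, the $f_k$ and $e^{f_k}$ generate a field of transcendence degree at most
$$(n-r)+(m-\rho d)\le m-r .$$
But $m-r\ge1$ of the $f_k$ are linearly independent over $\mathbb Q$. By Ax's theorem the degree is at least $m-r+1$, a contradiction. $\square$

*Proof of Theorem 3(b).* Fix the prior. It suffices to show that $\Pr(P^\infty\in\mathcal Z)>0$. Indeed, the joint probability of this event and state $k$ is $E[P_k^\infty\mathbf 1_{\{P^\infty\in\mathcal Z\}}]$, which is then positive.

Since $z$ is not monotone, after changing its sign and adding a constant if necessary, there are $1<i\le j<K$ with
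$$z_i=\dots=z_j=0,\qquad z_{i-1}<0,\qquad z_{j+1}<0.$$
Put $\alpha_-=\sum_{k<i}P_k$, $\alpha_+=\sum_{k>j}P_k$ and $\eta=\alpha_-+\alpha_+$.

*Step 1: one update.* Let $V=\operatorname{Var}_P(y)$ and $\kappa=\sum_kP_k(z_k-\bar z)(y_k-\bar y)^2$, and write $\xi=\xi(P,a)$. Under $\Phi_a(P)$, the means of $z-\bar z$, of $y-\bar y$, and of their product are $\xi G$, $\xi V$ and $G+\xi\kappa$. Therefore
$$G(\Phi_a(P))=G(1-V\xi^2)+\kappa\xi.\tag{A.5}$$
The posterior means of $z$ after the two signals differ by $G/(\bar y(1-\bar y))$. The Lipschitz condition thus gives $|\xi|=O(|G|)$. Also $|G|+|\kappa|=O(\eta)$. So there is $\eta_0>0$ such that
$$V\xi^2\le\tfrac14\quad\text{and}\quad|\kappa\xi|\le\tfrac14|G|\qquad\text{whenever }\eta\le\eta_0.\tag{A.6}$$
From such a belief, no action changes the sign of $G$.

*Step 2: reachable beliefs.* Call a belief *reachable* if some finite history leads to it. Let $\mathcal R$ be the closure of the set of reachable beliefs. By (3.1), a reachable belief has the form $P_k=P^1_k\Lambda(y_k)$, where $\Lambda$ is a product of positive affine functions on $[y_1,y_K]$. Thus $\Lambda$ is log-concave.

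If $\eta\le\frac12$, some $l\in\{i,\dots,j\}$ has $P_l\ge1/(2K)$. For $k<i-1$, write $y_{i-1}=\lambda y_k+(1-\lambda)y_l$ with $0<\lambda<1$. Log-concavity gives $P_k=O(P_{i-1}^{1/\lambda})$, with a constant that depends only on the prior and $Q$. The same argument bounds $P_k$ for $k>j+1$ in terms of $P_{j+1}$. Hence, uniformly on $\mathcal R$ as $\eta\to0$,
$$G=\alpha_-\big[z_{i-1}(y_{i-1}-\bar y)+o(1)\big]+\alpha_+\big[z_{j+1}(y_{j+1}-\bar y)+o(1)\big].$$
The mean $\bar y$ is within $\eta$ of $[y_i,y_j]$. For small $\eta$, the first bracket is therefore positive and the second negative, and both are bounded away from zero. After reducing $\eta_0$, there is a constant $D$ such that, on $\mathcal R\cap\{\eta\le\eta_0\}$,
$$G>0\ \Rightarrow\ \alpha_+\le D\alpha_-,\qquad G<0\ \Rightarrow\ \alpha_-\le D\alpha_+.\tag{A.7}$$

If $G=0$, then $\kappa=\operatorname{Cov}_P(z,\chi(y))$, where $\chi(y)=(y-y_i)(y-y_j)$. In the same way,
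$$\kappa=\alpha_-\big[z_{i-1}(\chi(y_{i-1})-\bar\chi)+o(1)\big]+\alpha_+\big[z_{j+1}(\chi(y_{j+1})-\bar\chi)+o(1)\big].$$
Here $\bar\chi\le\eta$, while $\chi(y_{i-1})$ and $\chi(y_{j+1})$ are positive. Reducing $\eta_0$ again, we have
$$\kappa<0\quad\text{on }\mathcal R\cap\mathcal Z\cap\{\eta\le\eta_0\}.\tag{A.8}$$

*Step 3: approaching $\mathcal Z$.* Suppose, for a contradiction, that $\Pr(P^\infty\in\mathcal Z)=0$. Every finite history has positive probability, so no reachable belief lies in $\mathcal Z$. By Lemma 3, learning is complete. State $i$ has positive probability, so some reachable belief has $\eta\le\varepsilon:=\gamma\eta_0/(1+D)$.

Suppose $G>0$ there. (If $G<0$, exchange $\alpha_-$ and $\alpha_+$ below and use the smallest $\xi$.) Continue the history by always selecting an action with the largest $\xi$. This $\xi$ is positive, by (3.1) and Lemma 2. Such a step does not increase $\alpha_-$, and it multiplies $\eta$ by at most $1/\gamma$.

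The conditions $G>0$, $\alpha_-\le\varepsilon$ and $\eta\le\gamma\eta_0$ persist along this history. Indeed, if they hold at one date, then at the next date $G>0$ by Step 1, $\alpha_-\le\varepsilon$, and $\eta\le\eta_0$. Then (A.7) improves the last bound to $\eta\le(1+D)\varepsilon=\gamma\eta_0$.

Each step multiplies $\alpha_+/\alpha_-$ by at least
$$\frac{1+(y_{j+1}-\bar y)\xi}{1+(y_{i-1}-\bar y)\xi}\ge1+\gamma(y_{j+1}-y_{i-1})\xi .$$
The ratio never exceeds $D$, so the selected values of $\xi$ are summable. The beliefs along this history therefore converge to an interior point $P^*\in\mathcal R$, with $\eta<\eta_0$ and $\max_a\xi(P^*,a)=0$. By (3.1) and Lemma 2, $P^*\in\mathcal Z$. By (A.8), $\kappa(P^*)<0$.

*Step 4: remaining near $P^*$.* Take a closed ball of radius $r$ about $P^*$, consisting of interior beliefs, on which $\eta\le\eta_0$ and $|\kappa|$ is bounded away from zero. At a point of the ball with $G\ne0$, (A.5) and (A.6) give
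$$|G(\Phi_a(P))|\le|G|\,(1+\kappa\xi/G).$$
Now $\sqrt{1+w}\le1+w/2-w^2/16$ for $|w|\le\frac14$, the variable $\xi$ has mean zero, and $G$ is bounded. So there is $c>0$ such that, while $P^t$ is in the ball,
$$E\Big[\sqrt{|G(P^{t+1})|}\ \Big|\ h^t\Big]\le\sqrt{|G(P^t)|}-c\,E\big[(\xi^t)^2\mid h^t\big].$$
This holds trivially if $G(P^t)=0$.

Start from a reachable belief $P'$ within $r/2$ of $P^*$. The expected sum of $(\xi^t)^2$ until exit from the ball is at most $\sqrt{|G(P')|}/c$. Since $|P^{t+1}-P^t|\le|\xi^t|$, the maximal inequality for martingales bounds the probability of exit by
$$4\sqrt{|G(P')|}\big/(cr^2).$$
This is less than one when $P'$ is close enough to $P^*$. So $P^\infty$ is interior with positive probability, and by Lemma 3 it then lies in $\mathcal Z$. This contradicts the supposition of Step 3. $\square$

*Proof of Proposition 1.* Fix an interior $P$ and write $\beta(y)=\zeta y-\sigma y^2/2$. We show that the real-analytic set $\mathcal V=\{(\zeta,\sigma):g(P[\beta])=0\}$ is finite. It is defined by
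$$\sum_{j<k}P_jP_k\,e^{\beta(y_j)+\beta(y_k)}(y_j-y_k)(x_j-x_k)=0.\tag{A.9}$$

First, $\mathcal V$ is compact. If not, take a sequence in $\mathcal V$ tending to infinity whose directions converge to some $\beta^*\ne0$. Divide (A.9) by its largest exponential, and pass to a subsequence along which the resulting weights converge. Some limiting weight is positive. Only pairs that maximize $\beta^*(y_j)+\beta^*(y_k)$ can have positive limiting weight.

The polynomial $\beta^*$ takes each value at most twice. So there is either one maximizing pair, or there are two that share a state. The limiting equation then makes two of the $x_k$ equal or three of them collinear, contrary to hypothesis.

A compact real-analytic subset of the plane has dimension at most one, and it is homeomorphic to a finite graph (Łojasiewicz, 1964). The link of each point of a real-analytic set has even Euler characteristic (Sullivan, 1971), so every vertex of this graph has even degree. If $\mathcal V$ were infinite, the graph would have an edge and hence a cycle. Then $\mathcal V$ would contain a Jordan curve.

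Let $N=\sum_kP_ke^{\beta(y_k)}$, and take means under $P[\beta]$. Both $N$ and $N\bar x$ are annihilated by $\partial_\sigma+\frac12\partial_\zeta^2$. Hence $\bar x_\sigma+\frac12\bar x_{\zeta\zeta}+\bar y\,\bar x_\zeta=0$, where subscripts denote derivatives. Also $\bar x_\zeta=g$ and $\bar y_\zeta=\operatorname{Var}(y)<1$. Differentiating in $\zeta$ shows that each coordinate $\varphi$ of $e^\sigma g$ satisfies
$$\varphi_\sigma+\tfrac12\varphi_{\zeta\zeta}+\bar y\,\varphi_\zeta=(1-\operatorname{Var}(y))\,\varphi .$$
So $\varphi$ has no positive local maximum and no negative local minimum. If it vanishes on a Jordan curve, it vanishes inside the curve, and by analyticity it vanishes everywhere. This would give $\mathcal V=\mathbb R^2$, contradicting compactness. $\square$
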